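\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Critical event triggering thresholds for multivariable\\ leader-following systems on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks how large a relative error a leader-following network can tolerate when its agents sample their combinational states at event times. The agents are linear and stabilizable, and use a Riccati gain with sufficiently strong coupling; for integrators any coupling will do. We show that a Euclidean triggering rule on the feedback signal tolerates every relative threshold below $\sin(\pi/c)$, where $c$ is the length of the longest directed cycle. For agents made of two or more identical and identically controlled axes, we construct event-triggered solutions which diverge. For such agents, the critical threshold of the worst graph with $N$ followers lies between $\sin(\pi/N)$ and $(2\pi+o(1))/N$, and that of a ring with one pinned follower is $(1+o(1))\sqrt{8\ln 2/N}$. In contrast, single-input agents, and agents which test suitably chosen input channels separately, tolerate every threshold below one whenever the leader reaches all followers.
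\end{abstract}

\section{Introduction}

Event-triggered control allows the agents of a network to update their inputs only when their data have become too inaccurate; see the survey~\cite{NGC}. In one common scheme~\cite{Fan}, an agent holds a sample of its combinational state, the sum of its differences with its neighbors, until the sampling error reaches a fraction $\theta$ of the current value. The scheme has been extended to general linear agents, e.g., in~\cite{ZJ,HLF,CU}.

Cheng and Ugrinovskii~\cite{CU} showed how to implement it for multivariable agents using one-way messages only. They gave one triggering rule for directed graphs and another for undirected graphs, and the latter used fewer events in their simulations. The threshold allowed by their directed rule can be exponentially small in the number $N$ of followers, even for integrators (Remark~\ref{r.source}). This raises a question: \emph{do one-way links really force a small threshold, and if so, how small?}

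We show that the answer depends on whether the feedback signal is a scalar or a vector. Let $\theta^*\le1$ be the supremum of the thresholds which a Euclidean rule on this signal tolerates under strong coupling (Definition~\ref{d.adm}). Call an agent isotropic if it consists of at least two identical single-input axes with identical gains, as a planar point mass does. Our results are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Agents & Follower graph & Critical threshold\\
\midrule
any & undirected or acyclic & $\theta^*=1$\\
any & longest directed cycle of length $c$ & $\theta^*\ge\sin(\pi/c)$\\
isotropic & worst graph with $N$ followers & $\sin(\pi/N)\le\theta^*\le(2\pi+o(1))/N$\\
isotropic & directed ring, one pinned follower & $\theta^*=(1+o(1))\sqrt{8\ln2/N}$\\
single-input & any & $\theta^*=1$\\
\bottomrule
\end{tabular}
\end{center}

The reason for the difference is that a held sample of a rotating vector lags behind it by an angle of order $\theta$, however slow the rotation is. A long directed cycle carries rotating waves which this lag destabilizes. A scalar cannot rotate, and we show that testing suitable input channels separately also removes the obstruction.

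The designs with a static relative threshold on general directed graphs that we know of, such as~\cite{ZJ,CU}, give sufficient conditions in terms of spectral or Lyapunov data of the Laplacian. Other works avoid such data by using adaptive gains~\cite{CLLD}, or by sampling individual states of integrators on balanced graphs~\cite{NC}. A small gain analysis for undirected graphs appears in~\cite{ZLL}. Our bound $\sin(\pi/c)$ involves only a cycle length, and it is matched in order by actual sample-and-hold solutions. On the ring, the exact asymptotic threshold is twice what any proof based only on the triggering inequality can certify (Remark~\ref{r.envelope}).

Several ingredients have earlier sources. The angle $\pi/N$ occurs as a heading tolerance in cyclic pursuit~\cite{YLL}, and constant misalignments in consensus are studied in~\cite{ATL}. The longest cycle is known to confine the eigenvalues of a nonnegative matrix~\cite{KS}. Lemma~\ref{l.sector} is a numerical range version of this fact, which combines the Perron scaling used in~\cite{QWMC} with a cycle decomposition, as in~\cite{OIK}. Lemma~\ref{l.polar} rests on a classical property of the polar decomposition; cf.~\cite{HS}. Lyapunov terms which vanish at sampling times are familiar in sampled-data control~\cite{Fri}. Componentwise triggering is discussed in~\cite{DH}, and the tolerance of scalar consensus to sign-preserving errors in~\cite{WECS}.

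Section~\ref{s.prob} formulates the problem. Section~\ref{s.suff} gives two sufficient conditions, and Section~\ref{s.div} constructs the diverging solutions. Channelwise triggering is treated in Section~\ref{s.chan}. Sections~\ref{s.ex} and~\ref{s.conc} contain an example and the conclusions.

We write $\|\cdot\|$ for the Euclidean norm, $'$ for transposition, $^*$ for conjugate transposition, $\mathbf 1$ for the vector of ones and $\jmath$ for the imaginary unit. An $N\times N$ matrix $X$ acts on stacked vectors as $X\otimes I$. The letter $C$ denotes positive constants which do not depend on time, on the initial state or on the offsets introduced below.

\section{Problem formulation and preliminaries}\label{s.prob}

\subsection{Communication graph}

The follower graph $\mathcal G$ has nodes $1,\dots,N$ and no self-loops. Its adjacency matrix $\mathcal A=[a_{ij}]$ has $a_{ij}=1$ if $i$ listens to $j$, and $a_{ij}=0$ otherwise. Let $N_i=\{j\colon a_{ij}=1\}$. Put $g_i=1$ if follower $i$ is pinned, i.e., listens to the leader $0$, and $g_i=0$ otherwise. We always assume that every follower can be reached from the leader. Define
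\[
\delta_i=|N_i|+g_i\ge1,\qquad M=\diag\{\delta_i\}-\mathcal A,\qquad S=\diag\{\delta_i\}^{-1}\mathcal A .
\]
Then $M$ is a nonsingular M-matrix. Its eigenvalue $\lambda_1$ of smallest real part is real and positive, and the spectral radius $\rho$ of $S$ is less than one.

Let $c=2$ if $\mathcal G$ is undirected or acyclic. Otherwise let $c$ be the length of the longest simple directed cycle of $\mathcal G$. For $0<a\le1$, consider the convex cone $\Sigma_a=\{s\in\mathbb C\colon \re s\ge a|s|\}$. We call a matrix $X$ \emph{$a$-sectorial} if $x^*Xx\in\Sigma_a$ for all complex vectors $x$.

\begin{lemma}\label{l.sector}
For every $\ell<\lambda_1$ and $0<a<\sin(\pi/c)$ there is a positive diagonal matrix $D$ such that $DMD^{-1}-\ell I$ is $a$-sectorial.
\end{lemma}

\emph{Proof:} If $\mathcal G$ is undirected, take $D=I$. Otherwise put $M$ in block triangular form according to the strongly connected components. Let $M_0$ be a diagonal block, with Perron eigenvalue $\lambda_0\ge\lambda_1$ and positive left and right eigenvectors $l$ and $r$. The matrix
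\[
Z=\diag\{l_i\}(M_0-\lambda_0I)\diag\{r_i\}
\]
has zero row and column sums. Hence the edge weights $l_ia_{ij}r_j$ form a circulation, which is a nonnegative combination of simple cycles. Thus $Z$ is a nonnegative combination of Laplacians of cycles of lengths $k\le c$. Each of these is normal, and its eigenvalues $1-e^{2\pi\jmath j/k}$ lie in $\Sigma_a$. Therefore $Z$ is $a$-sectorial. So is the congruent matrix $D_0(M_0-\lambda_0I)D_0^{-1}$, where $D_0=\diag\{\sqrt{l_i/r_i}\}$.

Assemble $D$ from the matrices $D_0$, multiplied by successive powers of a scalar so that the off-diagonal block part of $DMD^{-1}$ has norm at most $\epsilon=(1-a)(\lambda_1-\ell)/2$. For a unit vector $x$ we then have $s=x^*(DMD^{-1}-\ell I)x=s_1+s_2+s_3$, with $s_1\in\Sigma_a$, $s_2\ge\lambda_1-\ell$ and $|s_3|\le\epsilon$. Hence $\re s-a|s|\ge(1-a)s_2-2\epsilon\ge0$. \hfill$\Box$

\begin{lemma}\label{l.polar}
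If $X$ is real, nonsingular and $a$-sectorial, then $P=(X'X)^{1/2}$ satisfies $PX+X'P\ge2aP^2$.
\end{lemma}

\emph{Proof:} Write $X=UP$ with $U$ orthogonal. If $Ux=e^{\jmath\phi}x$ and $x\ne0$, then $x^*Xx=e^{\jmath\phi}x^*Px$, so $\cos\phi\ge a$. Since $U$ is normal, $U+U'\ge2aI$. Finally, $PX+X'P=P(U+U')P$. \hfill$\Box$

\subsection{Problem formulation}

As in~\cite{CU}, the leader, the followers and the combinational states are given by
\[
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\qquad z_i=\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i).
\]
Here $(A,B)$ is stabilizable and $B$ has full column rank $p$. The tracking errors $\varepsilon_i=x_0-x_i$ satisfy $z=M\varepsilon$. Fix symmetric matrices $Y>0$ and $Q>0$ such that
\begin{equation}\label{ric}
YA+A'Y-2YBB'Y+Q\le0,
\end{equation}
and put $\Gamma=B'YB>0$. The feedback signal of agent $i$ is $w_i=B'Yz_i$. It is sampled at event times $0=t_0^i<t_1^i<\cdots$, and the control law is
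\[
u_i=\kappa\hat w_i,\qquad \hat w_i(t)=w_i(t_k^i),\quad t\in[t_k^i,t_{k+1}^i),
\]
with a coupling gain $\kappa>0$. Both control laws of~\cite{CU} take this form after a linear change of inputs. The closed loop satisfies
\begin{equation}\label{loop}
\dot\varepsilon_i=A\varepsilon_i-\kappa B\hat w_i,\qquad \dot z_i=Az_i-\kappa B(M\hat w)_i .
\end{equation}
By the second equation, agent $i$ can generate $z_i$ from $z_i(0)$ and its neighbors' broadcasts, as proposed in~\cite{CU}.

Let $e_i=\hat w_i-w_i$. We study the triggering rule
\begin{equation}\label{rule}
t_{k+1}^i=\inf\big\{t>t_k^i\colon \|e_i\|^2\ge\theta^2\|w_i\|^2+\gamma_i(t)\big\},\qquad 0\le\theta<1.
\end{equation}
The \emph{offsets} $\gamma_i(t)$ are continuous and nonincreasing, with limits $\gamma_i(\infty)>0$. This covers the offsets $\nu_ie^{-\sigma_it}+\gamma$ of~\cite{CU}. The rule enforces
\begin{equation}\label{env}
\|e_i\|^2\le\theta^2\|w_i\|^2+\gamma_i(t).
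\end{equation}
It monitors only the part of $z_i$ which enters the control, whereas the directed rule of~\cite{CU} monitors all of $z_i$. For integrators ($A=0$, $B=I$) with scalar design matrices, the two rules have the same form.

\begin{definition}\label{d.adm}
A threshold $\theta$ is \emph{admissible} if there is a constant $C$ such that, for all offsets and initial states, $\inf_{i,k}(t^i_{k+1}-t^i_k)>0$ and
\begin{equation}\label{goal}
\sup_{t\ge0}\|\varepsilon(t)\|^2\le C\big(\|\varepsilon(0)\|^2+\max_i\gamma_i(0)\big),\qquad
\limsup_{t\to\infty}\|\varepsilon(t)\|^2\le C\max_i\gamma_i(\infty).
\end{equation}
The \emph{critical threshold} $\theta^*$ is the supremum of those $\theta<1$ which are admissible in (\ref{rule}) for all sufficiently large $\kappa$.
\end{definition}

These are the three guarantees obtained in~\cite{CU}: no Zeno behavior, a bounded transient and a tunable final error. When $A=0$, a change of $\kappa$ only rescales time, so admissibility does not depend on $\kappa$.

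We will verify admissibility as follows. Fix $T\ge0$ and put $\bar\gamma=\max_i\gamma_i(T)$. Suppose that, for $t\ge T$, a function $V$ is absolutely continuous between events, has no upward jumps and satisfies
\begin{equation}\label{crit}
\|z\|^2/C\le V\le C(\|z\|^2+\bar\gamma),\qquad \dot V\le-V/C+C\bar\gamma\quad\text{a.e.},
\end{equation}
with $C$ independent of $T$. Taking $T=0$ gives the first bound in (\ref{goal}) up to any accumulation point of events. It also bounds $\dot w_i$, by (\ref{loop}). Between two events $\|e_i\|$ grows from zero to at least $\sqrt{\gamma_i(\infty)}$, so the inter-event times have a positive lower bound and events do not accumulate. Letting $T\to\infty$ gives the second bound in (\ref{goal}).

\section{Admissible thresholds under a directed graph $\mathcal G$}\label{s.suff}

Our first condition depends on the graph through its longest cycle. The eigenvalue $\lambda_1$ only sets the scale of the gain.

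\begin{theorem}\label{T1}
The threshold $\theta$ in (\ref{rule}) is admissible if
\[
\theta<\Big(1-\frac1{\kappa\lambda_1}\Big)\sin\frac\pi c .
\]
Hence $\theta^*\ge\sin(\pi/c)$, and $\theta^*=1$ if $\mathcal G$ is undirected or acyclic.
\end{theorem}

\begin{remark}\label{r.source}\em
We compare this with Theorem~1 of~\cite{CU}, using the notation of that paper. Its gain corresponds to $\kappa=1/(\alpha\vartheta_{\min})$. Evaluating its matrix $H$ on an eigenvector for $\lambda_1$ gives $\alpha\vartheta_{\min}\le\lambda_1$. Thus twice that gain suffices for every $\theta<\frac12\sin(\pi/c)$.

For integrators with scalar $Y$, $Q$, $R$, the thresholds of~\cite{CU} are given by $\theta_i^2=\alpha\omega\mu_iY/\vartheta_i$, where
\[
\mu_i+\omega\alpha_2/\alpha<\alpha_1\le2\vartheta_{\min}Y/R,\qquad \alpha_2\ge Y^3/(R^2\vartheta_{\min}).
\]
Hence $\omega\mu_i\le\alpha\vartheta_{\min}^3/Y$ and $\theta_i\le\alpha\vartheta_{\min}\le\lambda_1$. Now let each follower $i$ listen to $i-1$, and let each $i<N$ also listen to $N$. The positive vector with $r_i=1-2^{-i}$ for $i<N$ and $r_N=1$ satisfies $Mr\le2^{1-N}r$, so $\lambda_1\le2^{1-N}$. On this graph~\cite{CU} requires $\theta_i\le2^{1-N}$, while Theorem~\ref{T1} allows every $\theta<\sin(\pi/N)$.
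\end{remark}

\emph{Proof of Theorem~\ref{T1}:}
Choose $a\in(0,\sin(\pi/c))$ and $\ell\in(1/\kappa,\lambda_1)$ such that $\theta\le a\chi$, where $\chi=1-1/(\kappa\ell)$. Take $D$ from Lemma~\ref{l.sector}. Put $\tilde M=DMD^{-1}$, $\tilde\varepsilon=D\varepsilon$, $\tilde w=Dw$ and $\tilde e=De$. Since $D$ is diagonal, (\ref{env}) gives
\begin{equation}\label{env2}
\|\tilde e\|^2\le\theta^2\|\tilde w\|^2+C\bar\gamma .
\end{equation}
The matrix $X=\tilde M-\kappa^{-1}I=(\tilde M-\ell I)+(\ell-\kappa^{-1})I$ is $a$-sectorial, and $\|Xy\|\ge(\ell-\kappa^{-1})\|y\|$ for all $y$. With $P=(X'X)^{1/2}$, it follows that
\begin{equation}\label{MP}
\|\tilde My\|\le\|Xy\|+\kappa^{-1}\|y\|\le\|Xy\|/\chi=\|Py\|/\chi .
\end{equation}

Consider $V=\tilde\varepsilon'(P\otimes Y)\tilde\varepsilon$. Let $y=(I\otimes B'Y)\tilde\varepsilon$, so that $\tilde w=\tilde My$. From (\ref{ric}), (\ref{loop}) and Lemma~\ref{l.polar},
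\begin{align*}
\dot V+\tilde\varepsilon'(P\otimes Q)\tilde\varepsilon
&\le2y'Py-2\kappa y'P(\tilde My+\tilde e)=-2\kappa y'PXy-2\kappa y'P\tilde e\\
&\le-2\kappa a\|Py\|^2+2\kappa\|Py\|\|\tilde e\|
\le\frac\kappa a\big(\|\tilde e\|^2-a^2\|Py\|^2\big).
\end{align*}
By (\ref{MP}), $\theta\|\tilde w\|\le a\|Py\|$. By (\ref{env2}), the last expression is therefore at most $C\bar\gamma$. This proves (\ref{crit}). \hfill$\Box$

\medskip
This proof uses no property of $e_i$ other than (\ref{env}). The next condition also uses the fact that $\hat w_i$ is constant between events, which is needed to obtain the exact constant on a ring.

\begin{theorem}\label{T2}
If $\theta/(1-\theta)<2\sqrt{1-\rho^2}$, then $\theta$ is admissible in (\ref{rule}) for all sufficiently large $\kappa$.
\end{theorem}

\emph{Proof:}
Choose $\bar\rho>\rho$ and $\beta>\theta/(1-\theta)$ such that $\epsilon=1-\bar\rho^2-\beta^2/4>0$. The vectors $r=(\bar\rho I-S)^{-1}\mathbf 1$ and $l=(\bar\rho I-S')^{-1}\mathbf 1$ are positive, with $Sr\le\bar\rho r$ and $S'l\le\bar\rho l$. The Cauchy--Schwarz inequality gives $\|(S\hat w)_i\|^2\le\bar\rho r_i\sum_jS_{ij}\|\hat w_j\|^2/r_j$. With $\xi_i=l_i/r_i$, we obtain
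\begin{equation}\label{schur}
\sum_i\xi_i\|(S\hat w)_i\|^2\le\bar\rho^2\sum_i\xi_i\|\hat w_i\|^2 .
\end{equation}

By (\ref{env}) and $\|w_i\|\le\|\hat w_i\|+\|e_i\|$,
\[
\|e_i\|\le b_i:=\frac{\theta\|\hat w_i\|+\sqrt{\bar\gamma}}{1-\theta},\qquad b_i^2\le\beta^2\|\hat w_i\|^2+C\bar\gamma .
\]
The number $b_i$ is constant between the events of agent $i$. Define
\[
W_i=z_i'Yz_i+b_i\|\Gamma^{-1}e_i\|-e_i'\Gamma^{-1}e_i .
\]
The sum of the last two terms is nonnegative and is reset to zero at each event of agent $i$. Hence $W_i$ has no upward jumps, and $z_i'Yz_i\le W_i\le C(\|z_i\|^2+\bar\gamma)$.

Put $y_i=(S\hat w)_i-\hat w_i$ and $E=\Gamma^{-1}B'YA$. Between events, (\ref{loop}) gives
\[
\dot z_i=Az_i+\kappa\delta_iBy_i,\qquad \Gamma^{-1}\dot e_i=-Ez_i-\kappa\delta_iy_i .
\]
Using (\ref{ric}) and $w_i+e_i=\hat w_i$, we find that almost everywhere
\begin{equation}\label{dW}
\dot W_i\le-z_i'Qz_i+2\|w_i\|^2+3b_i\|Ez_i\|+\kappa\delta_i\big(2\hat w_i'y_i+b_i\|y_i\|\big).
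\end{equation}
Since $b_i\|y_i\|\le\|y_i\|^2+b_i^2/4$, the last bracket is at most
\[
\|(S\hat w)_i\|^2-\|\hat w_i\|^2+b_i^2/4 .
\]
Also, $2\|w_i\|^2+3b_i\|Ez_i\|\le\frac12z_i'Qz_i+C_0(\|\hat w_i\|^2+\bar\gamma)$, where $C_0$ does not depend on $\kappa$. For $V=\sum_i\xi_iW_i/\delta_i$, inequalities (\ref{schur}) and (\ref{dW}) now yield
\[
\dot V\le-\frac12\sum_i\frac{\xi_i}{\delta_i}z_i'Qz_i-(\kappa\epsilon-C_0)\sum_i\xi_i\|\hat w_i\|^2+C\bar\gamma .
\]
Thus (\ref{crit}) holds when $\kappa\ge C_0/\epsilon$. \hfill$\Box$

\section{Divergence of multivariable agents under a directed graph $\mathcal G$}\label{s.div}

We call the agents \emph{isotropic} if $p\ge2$ and
\[
A=A_0\otimes I_p,\qquad B=B_0\otimes I_p,\qquad Y=Y_0\otimes I_p,
\]
where $B_0$ is a column. Examples are planar integrators, planar double integrators and linearized spherical pendulums, with the same gain on each axis.

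\begin{theorem}\label{T3}
Let the agents be isotropic and let $0<2\sigma<\theta<1$. There is a number $\kappa_0$, which does not depend on the graph and is zero if $A=0$, with the following property. Suppose that $Mv=\lambda v$ with $v\ne0$, that
\[
\re\lambda\le\sigma|\lambda|,\qquad \kappa|\lambda|>\kappa_0,
\]
and that $\gamma_i(t)=|v_i|^2\gamma(t)$ whenever $v_i\ne0$, for some offset $\gamma(t)$. Then under (\ref{rule}) there is a solution for which $\|\varepsilon(t)\|$ grows exponentially. Consequently, $\theta^*\le2\re\lambda/|\lambda|$ for every eigenvalue $\lambda$ of $M$.
\end{theorem}

\emph{Proof:}
Consider states supported on the first two axes, and regard these axes as the real and imaginary parts of a complex vector. We look for a solution $z_i=v_i\zeta$; any such initial state is possible because $M$ is invertible. Then $w_i=v_i\omega$, where $\omega=B_0'Y_0\zeta\in\mathbb C$. Agents with $v_i=0$ never trigger. For all other agents, (\ref{rule}) is the same condition. Hence we obtain a solution of the network from any solution of
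\begin{equation}\label{red}
\dot\zeta=A_0\zeta-\kappa\lambda B_0\hat\omega,\qquad\text{with events when }\ |\hat\omega-\omega|^2-\theta^2|\omega|^2-\gamma(t)\ge0 .
\end{equation}

Put $\lambda_\circ=\lambda/|\lambda|$ and
\[
f(\tau)=\tau^2-\theta^2|1-\lambda_\circ\tau|^2=(1-\theta^2)\tau^2+2\theta^2\tau\re\lambda_\circ-\theta^2 .
\]
This function is strictly increasing on $[0,\infty)$ and has a unique positive root $h\le\theta/(1-\theta)$. Since $f(\theta)\le-\theta^3(\theta-2\sigma)<0$, we have $h>\theta$, and therefore
\begin{equation}\label{growth}
|1-\lambda_\circ h|=h/\theta>1 .
\end{equation}
By compactness, $h/\theta\ge1+2\epsilon$ for some $\epsilon>0$ and all $\lambda_\circ$ with $0\le\re\lambda_\circ\le\sigma$. The estimates below are uniform over this set.

Let $\Gamma_0=B_0'Y_0B_0$ and $\eta=\zeta-B_0\omega/\Gamma_0$. Suppose that at an event time $t_k$ the values of $\omega$ and $\eta$ satisfy
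\begin{equation}\label{cone}
\|\eta_k\|\le|\omega_k|,\qquad|\omega_k|\ge\Omega .
\end{equation}
Introduce the time $\tau=\kappa\Gamma_0|\lambda|(t-t_k)$ and the parameter $\mu=\|A_0\|/(\kappa|\lambda|)$. If the input is held, then for $\mu\le1$ and $0\le\tau\le h+1$, equation (\ref{red}) gives
\[
\omega=(1-\lambda_\circ\tau+O(\mu))\,\omega_k,\qquad \eta=\eta_k+O(\mu)|\omega_k| .
\]
The triggering function in (\ref{red}), divided by $|\omega_k|^2$, equals $f(\tau)+O(\mu+\gamma(0)/\Omega^2)$. Its first zero thus tends to $h$ as $\mu\to0$ and $\gamma(0)/\Omega^2\to0$. When both quantities are small enough, the next event satisfies
\[
|\omega_{k+1}|\ge(1+\epsilon)|\omega_k|\ge\|\eta_{k+1}\|,
\]
so (\ref{cone}) holds again. The condition on $\mu$ defines $\kappa_0$, and the condition on $\Omega$ is met by a large initial state. The inter-event times are bounded above and below, and $(1+\theta)|\omega|\ge|\hat\omega|-\sqrt{\gamma(0)}$ between events. Hence the solution grows exponentially. \hfill$\Box$

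\medskip
We now apply the three theorems to specific graphs. Each of them has a spanning tree rooted at a pinned follower, as assumed in~\cite{CU}.

\begin{corollary}\label{cor}
Let the agents be isotropic.
\begin{enumerate}
\item[(a)] As $N\to\infty$, the minimum of $\theta^*$ over all graphs with $N$ followers satisfies
\[
\sin(\pi/N)\le\min\theta^*\le(2\pi+o(1))/N .
\]
The upper bound holds on graphs with one pinned follower and with $\delta_i\le2$ for all $i$.
\item[(b)] For the directed ring of $N$ followers with one pinned follower, $\theta^*=(1+o(1))\sqrt{8\ln2/N}$.
\item[(c)] For every $\kappa>0$ and every $\theta\in(0,1)$ there is a graph, with all followers pinned, on which some solution diverges exponentially for any common offset $\gamma_i(t)=\gamma(t)$.
\end{enumerate}
\end{corollary}

\emph{Proof:}
For $1\le m<N$, let each follower $i$ listen to node $i-1$, and let followers $1,\dots,m$ also listen to follower $N$. The case $m=1$ is the ring in (b). Put $x=1-\lambda$, $v_0=0$ and $v_N=1$. The equation $Mv=\lambda v$ reads $(1+x)v_i=v_{i-1}+1$ for $i\le m$, and $xv_i=v_{i-1}$ for $i>m$. For $x\ne0,-1$ it is solved by
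\begin{equation}\label{vec}
v_i=\frac{1-(1+x)^{-i}}x\quad(i\le m),\qquad v_i=x^{N-i}\quad(i\ge m),
\end{equation}
provided that $x^k=1-(1+x)^{-m}$, where $k=N-m+1$.

On the disc $|x-1|\le1/4$, the principal logarithm $\varphi(x)=\log(1-(1+x)^{-m})$ is continuous and is $O((4/7)^m)$. Let $j$ be an integer, and suppose that $j$ and $m$ are $o(N)$. For large $N$ the map
\[
x\mapsto\exp\big((2\pi\jmath j+\varphi(x))/k\big)
\]
sends the disc into itself. By Brouwer's theorem it has a fixed point, and this point gives an eigenvalue. Write the exponent at the fixed point as $-s+\jmath\psi$. Then $\lambda=1-e^{-s+\jmath\psi}$, and $x\to1$ as $N\to\infty$.

(a) Take $m=\lceil4\ln N\rceil$ and $j=1$. Then $\varphi=O(N^{-2})$, so $s=O(N^{-3})$ and $\psi\sim2\pi/N$. Hence $\re\lambda\sim\psi^2/2$ and $|\lambda|\sim\psi$, which gives $\re\lambda/|\lambda|\sim\pi/N$. Theorem~\ref{T3} yields the upper bound. Theorem~\ref{T1} yields the lower bound, since $c\le N$.

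(b) Take $m=1$ and $j=\lceil\sqrt{2N\ln2}/(2\pi)\rceil$. Then $\varphi\to-\ln2$, so $s\sim(\ln2)/N$ and $\psi\sim\sqrt{2\ln2/N}$. Hence $\re\lambda\sim s+\psi^2/2\sim\psi^2$ and $|\lambda|\sim\psi$. Theorem~\ref{T3} gives $\theta^*\le(1+o(1))\sqrt{8\ln2/N}$. On the other hand $S^N=I/2$, so $\rho=2^{-1/N}$ and $2\sqrt{1-\rho^2}\sim\sqrt{8\ln2/N}$. Theorem~\ref{T2} gives the matching lower bound.

(c) Choose $k\ge3$ and $\sigma$ with $\sin(\pi/k)<\sigma<\theta/2$. Arrange $k$ groups of $m$ followers in a cycle. Let each follower listen to the leader and to the whole preceding group. The vector equal to $e^{-2\pi\jmath j/k}$ on group $j$ is an eigenvector of $M$, with
\begin{equation}\label{blow}
\lambda=1+m(1-e^{2\pi\jmath/k}).
\end{equation}
All its entries have modulus one. As $m\to\infty$, we have $|\lambda|\to\infty$ and $\re\lambda/|\lambda|\to\sin(\pi/k)$. Thus Theorem~\ref{T3} applies for large $m$. \hfill$\Box$

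\begin{remark}\label{r.envelope}\em
For isotropic integrators, the hypothetical errors $e_i=-\theta\bar\lambda_\circ w_i$ satisfy (\ref{env}) and give $\dot\omega=\kappa\Gamma_0(\theta|\lambda|-\lambda)\omega$. An argument which uses only (\ref{env}) therefore cannot certify any $\theta>\re\lambda/|\lambda|$. By the proof of (a), the bound $\sin(\pi/c)$ is asymptotically the best that such arguments can give in terms of $c$. By the proof of (b), on the ring they lose asymptotically at least a factor of two, which Theorem~\ref{T2} recovers.
\end{remark}

The diverging solutions behind (a) and (b) use unequal offsets. For integrators, the next result shows that the transient bound in (\ref{goal}) fails however the offsets are chosen.

\begin{proposition}\label{prop}
Consider isotropic integrators. Suppose that $Mv=\lambda v$, that $2\re\lambda/|\lambda|<\theta<1$, that all $v_i\ne0$, and that $|\arg(v_j/v_i)|<\arccos\theta$ whenever $j\in N_i$. Then for any fixed offsets there are initial states with $\|\varepsilon(0)\|\to\infty$ and $\sup_t\|\varepsilon(t)\|/\|\varepsilon(0)\|\to\infty$.
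\end{proposition}

\emph{Proof:}
Rescale time so that $\dot w=-M\hat w$. Start from $w(0)=\Omega v$ and divide the solution by $\Omega$. The offsets are then divided by $\Omega^2$. With zero offsets, all agents trigger at the multiples of $T_0=h/|\lambda|$, and $w(kT_0)=(1-\lambda T_0)^kv$ is unbounded by (\ref{growth}). It suffices to show that the scaled solutions converge to this one on bounded intervals as $\Omega\to\infty$.

Let $f_i=|e_i|^2-\theta^2|w_i|^2$. Then $\dot f_i$ is twice the real inner product of $e_i+\theta^2w_i$ and $-\dot w_i$. Consider the limiting solution at time $T_0$, when a set $J\subseteq N_i$ has already updated but agent $i$ has not. Then
\[
e_i=T_0\lambda v_i,\qquad|\theta^2w_i|=\theta|e_i|,\qquad-\dot w_i=\lambda v_i\Big(1+T_0\sum_{j\in J}v_j/v_i\Big).
\]
The two vectors in the inner product are nonzero, and the angle between them is less than $\arcsin\theta+\arccos\theta=\pi/2$. Hence $\dot f_i>0$ for every $J$.

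Fix a small $\epsilon>0$ and let $\Omega$ be large. No event occurs in $(0,T_0-\epsilon]$, and $f_i=O(\epsilon)$ at the end of this interval. During the next $C\epsilon$ units of time, $w$ stays within $O(\epsilon)$ of its limiting value at $T_0$. So each $f_i$ increases at a rate bounded away from zero until agent $i$ triggers. For a suitable $C$, every agent therefore triggers in this window. None triggers twice, because $|w_i|$ is bounded away from zero. At the end of the window, $w$ and $\hat w$ are within $O(\epsilon)$ of $(1-\lambda T_0)v$. The same argument applies to each of any fixed number of later windows, with larger constants. Letting $\epsilon\to0$ proves the convergence. \hfill$\Box$

\medskip
In (\ref{vec}), $x\to1$ and $v_i=1-2^{-i}+o(1)$ uniformly in $i\le m$. Hence $\arg(v_j/v_i)\to0$ uniformly over the edges. For large $N$, Proposition~\ref{prop} thus applies to the graphs in (a) and (b) whenever $2\re\lambda/|\lambda|<\theta\le\theta_0$, for any fixed $\theta_0<1$.

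\section{Channelwise event triggering}\label{s.chan}

An orthogonal change of inputs preserves (\ref{ric}) and the closed loop under (\ref{rule}). We use it to make $\Gamma=\diag\{\Gamma_1,\dots,\Gamma_p\}$. Let $w_{il}$ and $e_{il}$ be the components of $w_i$ and $e_i$ in these coordinates, and replace (\ref{rule}) with
\begin{equation}\label{rule2}
t_{k+1}^i=\inf\big\{t>t_k^i\colon e_{il}^2\ge\theta^2w_{il}^2+\gamma_i(t)\ \text{ for some } l\big\}.
\end{equation}

\begin{theorem}\label{T4}
There is a constant $\kappa_1$, depending only on $A$, $B$, $Y$ and $Q$, such that a threshold $\theta<1$ is admissible in (\ref{rule2}) whenever $\kappa\lambda_1(1-\theta)>\kappa_1$. In particular, single-input agents have $\theta^*=1$ on every graph in which the leader reaches all followers.
\end{theorem}

\begin{remark}\em
If all followers are pinned, then $\lambda_1=1$. Under (\ref{rule2}), one pair $(\kappa,\theta)$ therefore works on all such graphs, whatever their size. By Corollary~\ref{cor}(c), no pair with $\theta>0$ does so for isotropic agents under (\ref{rule}).
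\end{remark}

\emph{Proof of Theorem~\ref{T4}:}
Let $\Pi=I-B\Gamma^{-1}B'Y$ and $\eta_i=\Pi z_i$. Then $z_i=\eta_i+B\Gamma^{-1}w_i$ and $B'Y\eta_i=0$. Since $\Pi B=0$, we have $\dot\eta_i=\Pi Az_i$. By (\ref{ric}),
\[
\frac d{dt}\,\eta_i'Y\eta_i=2\eta_i'YAz_i\le-\eta_i'Q\eta_i+2\eta_i'YAB\Gamma^{-1}w_i .
\]
Put $n_i=(\eta_i'Y\eta_i)^{1/2}$, and let $\|\cdot\|_1$ be the sum of the absolute values of the components. There are constants $a_1,a_2,a_3>0$, depending only on $A$, $B$, $Y$ and $Q$, such that
\[
\dot n_i\le-a_1n_i+a_2\|w_i\|_1\quad\text{a.e.},\qquad\|B'YAz_i\|_1\le a_3(n_i+\|w_i\|_1).
\]

By (\ref{rule2}), $\hat w_{il}$ differs by at most $\sqrt{\bar\gamma}$ from $\beta_{il}w_{il}$, for some $\beta_{il}(t)\in[1-\theta,1+\theta]$. The off-diagonal entries of $M$ are nonpositive, so (\ref{loop}) gives, almost everywhere,
\[
\frac d{dt}|w_{il}|\le|(B'YAz_i)_l|-\kappa\Gamma_l\sum_jM_{ij}\beta_{jl}|w_{jl}|+C\sqrt{\bar\gamma}.
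\]
For $0<\ell<\lambda_1$, the vector $\xi=(M'-\ell I)^{-1}\mathbf 1$ is positive and satisfies $M'\xi\ge\ell\xi$. Put $a_4=(a_3+1)/a_1$ and $U=\sum_i\xi_i(\|w_i\|_1+a_4n_i)$. Summing the preceding inequalities, we obtain
\[
\dot U\le-\sum_i\xi_in_i-\Big(\kappa\ell(1-\theta)\min_l\Gamma_l-a_3-a_2a_4\Big)\sum_i\xi_i\|w_i\|_1+C\sqrt{\bar\gamma}.
\]
Set $\kappa_1=(a_3+a_2a_4)/\min_l\Gamma_l$. The bracket is positive for $\ell$ close to $\lambda_1$, and then $V=U^2$ satisfies (\ref{crit}). For $p=1$ the rules (\ref{rule}) and (\ref{rule2}) coincide, which proves the last claim. \hfill$\Box$

\section{Example}\label{s.ex}

Consider first the twenty pendulums of~\cite{CU}, with the gain reported there:
\[
A=\begin{bmatrix}0&1\\-9.8&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\-1\end{bmatrix},\qquad u_i=-[\,5.23\ \ 13.08\,]\,z_i(t_k^i).
\]
This is our control law with $\kappa=30$ and with the positive definite matrix $Y$ whose entries are
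\[
y_{12}=5.23/30,\qquad y_{22}=13.08/30,\qquad y_{11}=y_{22}(9.8+2y_{12}).
\]
Inequality (\ref{ric}) holds for some $Q>0$, because
\[
YA+A'Y-2YBB'Y=-2\diag\{9.8y_{12}+y_{12}^2,\ y_{22}^2-y_{12}\}<0 .
\]
The directed graph used in~\cite{CU} is acyclic and has $\lambda_1=1$. By Theorem~\ref{T1}, every $\theta<29/30$ is admissible in (\ref{rule}) with this gain unchanged.

Next consider planar integrators with $Y=I$ on the graph from the proof of Corollary~\ref{cor}(c), with $12$ groups of $20$ followers. Here $\rho=20/21$, and (\ref{blow}) gives $\lambda=21-10\sqrt3-10\jmath$. Theorems~\ref{T2} and~\ref{T3} yield
\[
0.378\le\theta^*\le0.691 .
\]
For $\theta=0.8$, the root of $f$ is $h\approx0.854$. Along the solution constructed in Theorem~\ref{T3}, the tracking error therefore grows asymptotically by the factor $h/\theta\approx1.067$ at each event, although every follower observes the leader. The same threshold $0.8$ is admissible if the links are made two-way (Theorem~\ref{T1}), or if the two coordinates are tested separately (Theorem~\ref{T4}).

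\section{Conclusions}\label{s.conc}

One-way links do force small relative thresholds when isotropic multivariable agents use the Euclidean rule. Under strong coupling, the worst graph with $N$ followers requires a threshold of order $1/N$, and the ring with one pinned follower requires asymptotically $\sqrt{8\ln2/N}$. Single-input agents and channelwise rules are not subject to this restriction.

Three questions remain open. The bounds in Corollary~\ref{cor}(a) differ by a factor of two. Our diverging solutions need identical axes with identical gains, so only lower bounds on $\theta^*$ have been obtained for other multi-input agents. Finally, we have compared thresholds and not numbers of events. The rule (\ref{rule2}) triggers more often when a component passes through zero, and its total communication cost has yet to be determined.

\end{document}
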